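# Placement-invariant Spectral Clustering Over Distributed Data: Random Trees Succeed Where Optimal K-means Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed spectral clustering algorithm of Yan, Wang, Wang, Wu and Wang, each site replaces its data by codewords and a server clusters their union. We ask whether the result depends on how the data are placed among the sites. The two proposed ways of making codewords give opposite answers.

For random projection trees with uniform cuts and a fixed leaf size, we prove a law of large numbers valid for every density. The codewords are distributed like the data, and their number per data point tends to a constant depending only on the dimension and the leaf size. The law extends to growing leaves for bounded, compactly supported densities. Under standard assumptions, the distributed clustering therefore converges to the non-distributed one for every placement.

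For optimal K-means at a fixed compression ratio, we identify the limiting distribution of the codewords and show that it is biased. For every ratio there is a four-component mixture on which one placement recovers the non-distributed clustering, while another agrees with it no better than chance.

## 1 Introduction

Spectral clustering [3] partitions data using an eigenvector of a matrix of pairwise similarities. When the data belong to several sites, forming that matrix requires heavy communication. Yan et al. [1], building on [2], avoid this with a distortion minimizing local (DML) transformation. Each site groups its own points, by K-means or by a random projection tree (rpTree), and transmits the group centroids. The server clusters these codewords, and each point inherits the label of its codeword.

Which site holds which records is usually an accident of data collection, and it should not affect the clusters. This suggests a question: *if the same population is divided among the sites in a different way, does the algorithm return the same clustering?*

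Small distortion does not settle the matter. The perturbation argument in [1] replaces every point by its codeword, which weights each codeword by its group size. Algorithm 1 of [1] records those sizes, but passes only the set of codewords to spectral clustering. A region that receives too many codewords then carries too much weight. We need to know how many codewords each site spends, and where.

We make three contributions.

First, we show that the rpTree of [1] allocates its codewords correctly. With leaves of at most $m$ points, a sample of size $N$ from any density $f$ produces codewords with asymptotic intensity $\kappa_{d,m}(N/m)f$, where $\kappa_{d,m}$ does not depend on $f$ (Theorem 1). Sites with unrelated distributions are thus represented in the right proportions, without coordination. The resulting clustering is consistent however slowly the number of codewords grows (Theorem 2).

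Second, we find the limiting density of optimal K-means codewords when their number is proportional to $N$ (Theorem 3). The classical point density theorem of vector quantization does not cover this regime.

Third, we show that this bias can produce the largest possible clustering error, and that placement alone can switch the error on or off (Theorem 4). In particular, the local optimality discussed in [1, Section 4] is not sufficient for the algorithm as stated.

Section 2 fixes the framework and Section 3 discusses related work. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes.

## 2 A framework for spectral clustering on distributed data

We write $|W|$ for cardinality and $B_r$ for the closed ball of radius $r$ about the origin of $\mathbb R^d$. A density is identified with its measure. For random finite measures, $\nu_N\Rightarrow\nu$ means that $\int g\,d\nu_N\to\int g\,d\nu$ in probability for every bounded continuous $g$.

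### 2.1 Spectral clustering

We use the Gaussian affinity with a fixed bandwidth. After rescaling, it is $a(x,y)=e^{-\|x-y\|^2/2}$. Given points $y_i$, let $A=(a(y_i,y_j))$, let $D$ be the diagonal matrix of its row sums, and put
$$\mathcal L=I-D^{-1/2}AD^{-1/2}.$$
The points are divided in two by the signs of the eigenvector for the second smallest eigenvalue of $\mathcal L$.

### 2.2 Distortion minimizing local transformations

#### 2.2.1 K-means clustering

For finite sets $P$ and $\mathbb Y$, put
$$SS(P,\mathbb Y)=\sum_{x\in P}\min_{y\in\mathbb Y}\|x-y\|^2 .$$
*Optimal K-means with compression ratio $m>1$* minimizes this over codebooks $\mathbb Y$ of size $\lfloor |P|/m\rfloor$. Each point is assigned to its nearest codeword.

#### 2.2.2 Random projection trees

We use Algorithm 3 of [1], with isotropic directions and $n_T=m+1$. The root holds all data of the site. A node $W$ with $|W|\le m$ is a leaf. Otherwise we draw a uniform unit vector $u$, draw $c$ uniformly between the minimum and maximum of $u\cdot x$ over $W$, and split $W$ by the hyperplane $u\cdot x=c$. All draws are independent. The codewords are the centroids of the leaves.

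This construction commutes with translations and dilations.

### 2.3 Algorithmic description

There are $S$ sites. Site $s$ holds $N_s$ independent points with density $f_s$, where $N=\sum_sN_s$ and $N_s/N\to\gamma_s>0$. We call the decomposition $f=\sum_s\gamma_sf_s$ a *placement* of $f$. The algorithm has three steps.

1. Every site applies the same DML with the same parameter $m$.
2. The server applies spectral clustering to the union of the codewords.
3. Each point $X_i$ receives the label of its codeword $Y(X_i)$.

Let $\rho_N$ be the fraction of points whose label differs from that given by spectral clustering of all $N$ points, minimized over the two ways of matching labels. Thus $0\le\rho_N\le1/2$.

## 3 Related work

Consistency of spectral clustering on an independent sample is due to von Luxburg, Belkin and Bousquet [4]. Our Lemma 1 is a routine variant of their result and of the operator approach in [5]. De Kergorlay and Higham [6] prove consistency for a method whose representatives are a random subsample. Such representatives have the right distribution by construction, whereas for DML codewords this is the main issue.

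The analyses of random projection trees by Dasgupta and Freund [7] and Dhesi and Kar [8] bound distortion and cell diameters for other split rules. They do not determine the number or distribution of the leaves. In dimension one, our leaf count reduces to a classical computation for binary search trees [9]. Renewal theory handles split trees whose split proportions are independent and identically distributed [10]. In higher dimensions, our proportions depend on the evolving shape of the node.

Iterated hyperplane division has been studied by Nagel and Weiss [11], Cowan [12], and Schreiber and Thäle [13]. We borrow from this literature the device of splitting a cell at a rate proportional to its linear size. The closest work is [13], which constructs stationary tessellations while *assuming* that the chain of cell shapes has a unique invariant law. We prove the loss of memory that we need, for cuts that depend on a finite data set. We combine it with Nummelin splitting [14] and the local Poisson method of Penrose and Yukich [15].

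It is well known that K-means distorts distributions. Optimal quantizers of a density $f$ have limiting point density proportional to $f^{d/(d+2)}$ under a moment condition [16, Theorem 7.5], and Krishna, Mak and Joseph [17] change the objective to remove this bias. That theory quantizes the population itself, so every cell contains infinitely many observations. For linearly many centers, Hochbaum and Steele [18] obtain the asymptotic cost of a location problem on uniform planar samples. Theorem 3 locates the centers, for non-uniform densities in every dimension. Its proof uses subadditivity, as in [18], and a Lagrangian formulation in the spirit of [19].

## 4 Analysis of the algorithm

We first reduce the clustering error to the limiting distribution of the codewords, and then find that distribution for each DML.

The main difficulty concerns rpTrees. A tree is grown from the top, so one distant observation can change every cut. We show that it nevertheless has almost no effect on the *law* of a given leaf. At each length scale, there is a fixed chance that a few consecutive cuts enclose the point in a fresh polytope, erasing the earlier history.

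### 4.1 Perturbation analysis

Let $\Omega$ be compact and convex. Write $a(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi$ is the continuous feature map into the reproducing kernel Hilbert space of $a$. For a nonzero finite measure $\nu$ on $\Omega$, define
$$D_\nu(x)=\int a(x,y)\,\nu(dy),\qquad M_\nu=\int\frac{\Phi(y)\otimes\Phi(y)}{D_\nu(y)}\,\nu(dy).$$
Multiplying $\nu$ by a constant does not change $M_\nu$. Call $\nu$ *regular* if the second largest eigenvalue of $M_\nu$ is positive and simple. In that case, let $\xi$ be a unit eigenvector for it and put $g_\nu(x)=\langle\Phi(x),\xi\rangle$.

If $\nu=\sum_i\delta_{y_i}$, then $M_\nu=VV^*$ and $I-\mathcal L=V^*V$, where $V$ has columns $\Phi(y_i)/\sqrt{D_\nu(y_i)}$. Spectral clustering therefore labels $y_i$ by the sign of $g_\nu(y_i)$.

**Lemma 1.** *Let $\nu$ be a regular measure on $\Omega$.*

*(a) If $\nu_n\to\nu$ weakly on $\Omega$, then $\nu_n$ is eventually regular and, with suitable signs, $g_{\nu_n}\to g_\nu$ uniformly.*

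*(b) Let $f$ be regular and supported in $\Omega$. Suppose that the suitably normalized counting measure of the codewords satisfies $\nu_N\Rightarrow\nu$, and that $\|Y(X_I)-X_I\|\to0$ in probability for a uniform index $I$. Then, in probability,*
$$\rho_N\to\min(\pi,1-\pi),\qquad \pi=\int_{\{g_\nu g_f<0\}}f .$$

*Proof.* On a compact set, weak convergence implies norm convergence of the integrals of continuous Banach-valued functions. Hence $D_{\nu_n}\to D_\nu>0$ uniformly on $\Omega$, and $M_{\nu_n}\to M_\nu$ in operator norm. An isolated simple eigenvalue and its eigenprojection are continuous in that norm. Since $\|\Phi(x)\|=1$, this proves (a).

By the eigenvalue equation, $g_\nu$ and $g_f$ are Gaussian convolutions of compactly supported signed measures. They are nonzero real analytic functions, so their zero sets are Lebesgue null. By (a) and uniform continuity, the two labels of $X_i$ are the signs of $g_\nu(X_i)$ and $g_f(X_i)$, except for a fraction $o_P(1)$ of the points. The law of large numbers gives (b). ∎

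If the server weights codewords by group size, then small distortion gives $\nu=f$. Without weights, $\nu$ has to be computed.

### 4.2 Codewords from random projection trees

In this subsection, $C$ and $c_0$ denote positive constants depending only on $d$, and $du$ is the uniform probability measure on the unit sphere.

Let $P$ be a finite set containing $0$, and let $L(P)$ be the leaf containing $0$ in the tree grown on $P$. For a node $W\ni0$, put
$$h_W(u)=\max_{y\in W}u\cdot y,\qquad w_W(u)=h_W(u)+h_W(-u).$$
Orient each cut so that $c>0$. The cut then has density $2/w_W(u)$ on $\{0<c<h_W(u)\}$, and the child containing $0$ is $W\cap\{u\cdot y<c\}$.

We follow this node in continuous time. Start from $W_0=P$, split an internal node $W$ at rate $\operatorname{diam}(W)/2$, and make leaves absorbing. The final state is $L(P)$. At an internal node, cuts arrive with intensity
$$\frac{\operatorname{diam}(W)}{w_W(u)}\,du\,dc\ \ge\ du\,dc\qquad\text{on }\{0<c<h_W(u)\}.\tag{1}$$
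Put $\Delta_t=\operatorname{diam}(W_t)\,\mathbf 1\{|W_t|>m\}$.

**Lemma 2.** *The following hold for all $P$ and $m$, and all $r,t>0$.*

*(a) $\mathbb P(\Delta_t\ge r)\le Ce^{-c_0rt}$. In particular, $\mathbb E\Delta_t^2\le C/t^2$.*

*(b) The probability that a cut meets $B_r$ by time $t$ is at most $C\sqrt{rt}$.*

*(c) For $z\in P\setminus\{0\}$, the probability that the cut of some node containing both $0$ and $z$ meets $B_r$ is at most $C\sqrt{r/\|z\|}$.*

*Proof.* (a) Take a finite $1/8$-net $\{v_j\}$ of the sphere, and put
$$E_j=\{y:\|y\|\ge r/2,\ \|y/\|y\|-v_j\|\le1/8\}.$$
Any cut with $\|u-v_j\|\le1/8$ and $0<c<r/4$ removes all of $E_j$. By (1), such cuts arrive at rate at least $c_0r$ as long as the node is internal and meets $E_j$. If $\Delta_t\ge r$, then $W_t$ is internal and meets some $E_j$. A union bound proves (a).

(b) If $e$ is the direction of a diameter of $W_t$, then $w_{W_t}(u)\ge\Delta_t|u\cdot e|$. Using $\min(1,x)\le\sqrt x$, the rate of cuts with $c\le r$ is at most
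$$\Delta_t\int\min\Big(1,\frac r{w_{W_t}(u)}\Big)du\le\sqrt{r\Delta_t}\int|u\cdot e|^{-1/2}du\le C\sqrt{r\Delta_t}.$$
By (a), $\mathbb E\sqrt{\Delta_t}\le Ct^{-1/2}$. Integrating in time proves (b).

(c) The same rate bound, the Cauchy–Schwarz inequality and (a) bound the probability by
$$C\sqrt r\int_0^\infty\mathbb E\big[\sqrt{\Delta_t}\,\mathbf 1\{\Delta_t\ge\|z\|\}\big]dt\le C\sqrt r\int_0^\infty t^{-1/2}e^{-c_0\|z\|t/2}dt\le C\sqrt{r/\|z\|}.\qquad∎$$

Call $P$ *$(r,\varepsilon)$-dense* if every ball of radius $\varepsilon r$ inside $B_r$ contains more than $m$ points of $P$. Say that $B_r$ is *intact* in $W\subset P$ if $W\supset P\cap B_r$.

We now define the fresh polytope. Let $\varepsilon_0=1/(12\sqrt d)$, and let $v_1,\dots,v_{2d}$ be the signed coordinate vectors. Independently draw unit vectors $u_i$ uniformly from the caps $\|u_i-v_i\|\le\varepsilon_0$, and $c_i$ uniformly from $[2\varepsilon_0,4\varepsilon_0]$. Put
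$$G_*=\bigcap_{i=1}^{2d}\{y:u_i\cdot y<c_i\}.$$
For every $y$ there is an $i$ with $u_i\cdot y\ge(d^{-1/2}-\varepsilon_0)\|y\|=11\varepsilon_0\|y\|$. Hence $B_{\varepsilon_0}\subset G_*\subset B_1$.

**Lemma 3.** *There are $b,p>0$, depending only on $d$, with the following property. Let $P$ be $(r,\varepsilon_0)$-dense, and start the chain from any $W\subset P$ in which $B_r$ is intact. Then its law at time $2b/r$ is at least $p$ times the law of $P\cap rG_*$.*

*Proof.* By Lemma 2, we can choose $b$ small and then $A_0$ large so that, with probability at least $1/2$, the state at time $b/r$ has $B_r$ intact and diameter at most $A_0r$. Start again from such a state.

We check that the cuts $(u_i,rc_i)$, applied in order, all lie in the range allowed by (1). By density, there is $y_i\in P$ within $\varepsilon_0r$ of $rv_i/2$. Then
$$u_j\cdot y_i\le\tfrac32\varepsilon_0r<rc_j\quad(j\ne i),\qquad u_i\cdot y_i\ge\tfrac r2-\tfrac32\varepsilon_0r>rc_i .$$
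So $y_i$ survives the other cuts and lies beyond the $i$th. The node also stays internal, because it retains $P\cap B_{\varepsilon_0r}$.

The total jump rate never exceeds $A_0r/2$. By (1), the paths that make exactly these $2d$ cuts during the next $b/r$ time units have density at least $e^{-A_0b/2}$ with respect to the ordered jump times and $\prod du\,dc$. They end at $P\cap rG_*$. If $\omega$ is the measure of one cap, integration gives the claim with
$$p=\frac12\,e^{-A_0b/2}\,\frac{(2\varepsilon_0\omega b)^{2d}}{(2d)!}.\qquad∎$$

Repeating this at many scales removes the dependence on distant data.

**Lemma 4.** *For every $\eta>0$ there are $\varepsilon>0$ and a random open polytope $G$ with $B_\varepsilon\subset G\subset B_1$, both depending only on $d$ and $\eta$, such that*
$$d_{TV}\big(L(P),\,L(P\cap RG)\big)\le\eta$$
*for every $m$, every $R>0$ and every $(R,\varepsilon)$-dense set $P\ni0$.*

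*Proof.* Choose $J$ with $(1-p)^J\le\eta/2$. For $\Lambda>1$ and $0\le j<J$, put
$$r_j=R\Lambda^{-j},\qquad t_0=0,\qquad t_{j+1}=t_j+2b/r_j .$$
Then $r_jt_j\le2b/(\Lambda-1)$. By Lemma 2(b), we can fix $\Lambda$ so large that, with probability at least $1-\eta/2$, the ball $B_{r_j}$ is intact at time $t_j$ for every $j<J$. Set $\varepsilon=\varepsilon_0\Lambda^{-J}$. Then $P$ is $(r_j,\varepsilon_0)$-dense for every $j<J$.

Take independent Bernoulli($p$) variables $\zeta_j$ and independent copies $G_j$ of $G_*$. By Lemma 3, the chain at the times $t_j$ can be realized so that
$$W_{t_{j+1}}=P\cap r_jG_j$$
whenever $\zeta_j=1$ and $B_{r_j}$ is intact at time $t_j$.

Let $j^*$ be the first index with $\zeta_j=1$, or $J-1$ if there is none. Put $G=\Lambda^{-j^*}G_{j^*}$. Its law does not involve $P$, $R$ or $m$. With probability at least $1-\eta$, the chain is at $P\cap RG$ at the stopping time $t_{j^*+1}$. The Markov property finishes the proof. ∎

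We also need to rule out an excess of very small leaves. For a sample $\mathbb X=\{X_1,\dots,X_N\}$ and leaf size $m_N$, let $U_i$ be the size of the leaf containing $X_i$, divided by $m_N$. The next lemma is proved in the Appendix.

**Lemma 5.** *Let $f$ be bounded with compact support, and let $m_N/N\to0$. Then $\limsup_N\mathbb E[1/U_1]$ is at most a constant depending only on $f$ and $d$. If also $m_N\to\infty$, the variables $1/U_1$ are uniformly integrable.*

**Theorem 1.** *For every $d\ge1$ and $m\in\{1,2,\dots,\infty\}$ there is a constant $\kappa_{d,m}\in[1,C]$ with the following property. Grow an rpTree on $N$ independent points with density $f$, using a leaf size $m_N\to m$ with $m_N/N\to0$. If $m<\infty$, let $f$ be arbitrary. If $m=\infty$, let $f$ be bounded with compact support. Then the set $\mathbb Y$ of codewords satisfies*
$$\frac{m_N}N\sum_{y\in\mathbb Y}\delta_y\ \Rightarrow\ \kappa_{d,m}\,f,$$
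*and $\|Y(X_1)-X_1\|\to0$ in probability. In dimension one, $\kappa_{1,m}=2m/(m+1)$ and $\kappa_{1,\infty}=2$.*

*Proof.* Condition on $X_1=x$ and $X_2=x'$. Almost surely these are distinct Lebesgue points at which $f$ is positive. Put
$$r_N=\Big(\frac{m_N}{Nf(x)}\Big)^{1/d},\qquad P_N=\frac{\mathbb X-x}{r_N},$$
and define $r_N'$ and $P_N'$ from $x'$ in the same way. Fix $\eta>0$, and take $\varepsilon$ and $G$ from Lemma 4.

*Step 1: the data near $x$ and $x'$.* Suppose $m<\infty$. By Lebesgue differentiation and Poisson approximation of the binomial law, $P_N\cap B_R$ and $P'_N\cap B_R$ converge jointly in total variation, for each $R$. The limits are independent Poisson processes of intensity $m$ on $B_R$, each with the origin added.

If $m=\infty$, Lebesgue differentiation and Chebyshev's inequality give, for every bounded Borel set $E$,
$$|P_N\cap E|/m_N\to\operatorname{vol}(E)\quad\text{in probability},\tag{2}$$
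and likewise for $P_N'$.

To ensure $(R,\varepsilon)$-density it suffices to check finitely many balls of radius $\varepsilon R/2$, whose number does not depend on $R$. In both cases we can therefore fix $R=R(d,m,\eta)$ such that $\operatorname{vol}(B_{\varepsilon R})>1$ and, for large $N$, each of $P_N$ and $P_N'$ is $(R,\varepsilon)$-dense with probability at least $1-\eta$.

*Step 2: trees started from the fresh polytope.* Let $G'$ be an independent copy of $G$. Grow independent trees on $P_N\cap RG$ and $P_N'\cap RG'$. We claim that
$$\Big(\frac{|L(P_N\cap RG)|}{m_N},\ \frac{|L(P'_N\cap RG')|}{m_N}\Big)\to\Gamma_\eta\otimes\Gamma_\eta\quad\text{in law},\tag{3}$$
where $\Gamma_\eta$ is a law on $[0,1]$ depending only on $d,m,\eta$. For $m<\infty$ this follows at once from Step 1.

For $m=\infty$, condition on $G$. Apply the cutting rule to the polytope $RG$ itself, always keeping the piece containing $0$, and stop when its volume is at most $1$. This takes finitely many cuts almost surely, because the proof of Lemma 2(a) applies and the jump rate is bounded. Almost surely, none of the volumes equals $1$.

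By (2), $P_N\cap E\to E$ in Hausdorff distance, in probability, for each fixed bounded open polytope $E$. Consider almost any complete sequence of cuts of the polytope. Its conditional density for the tree, given the data, converges in probability to its density for the polytope: the widths and the ranges of the cuts converge, and the stopping decisions agree by (2). By Scheffé's lemma, the laws of the cut sequences converge in total variation, in probability.

Applying (2) to the final piece, the conditional law of $|L(P_N\cap RG)|/m_N$ given the data converges to the law of the final volume. Averaged over $G$, this limit is deterministic. The two trees are independent given the data, so (3) follows.

*Step 3: the actual tree.* Grow the tree on $\mathbb X$ for as long as $x$ and $x'$ share a node. By Lemma 2(c), with probability tending to one, no cut in this phase meets $x+B_{Rr_N}$ or $x'+B_{Rr'_N}$.

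Suppose this holds and that $P_N$ and $P_N'$ are both dense. The common node then stays internal until the two points are separated, and both balls are intact at that moment. The two subtrees evolve independently from there, and Lemma 4 applies to each.

Hence the Prokhorov distance between the law of $(U_1,U_2)$ and $\Gamma_\eta\otimes\Gamma_\eta$ has upper limit at most $4\eta$. It follows that $\Gamma_\eta$ is Cauchy as $\eta\to0$. Its limit $\Gamma$ depends only on $d$ and $m$, and $(U_1,U_2)\to\Gamma\otimes\Gamma$ in law.

The same comparison puts the leaf of $x$ inside $x+B_{Rr_N}$ with probability at least $1-4\eta-o(1)$. Thus $Y(X_1)-X_1\to0$ in probability.

*Step 4: summation.* For bounded continuous $g$,
$$\frac{m_N}N\sum_{y\in\mathbb Y}g(y)=\frac1N\sum_{i=1}^N\frac{g(Y(X_i))}{U_i}.$$
Replace $1/U_i$ by $\min(1/U_i,n)$. By exchangeability, Step 3 and dominated convergence, the first two moments of the resulting average converge to those of the constant
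$$\int\min(1/u,n)\,\Gamma(du)\int gf .$$
The variables $1/U_1$ are bounded when $m<\infty$ and uniformly integrable when $m=\infty$. We may therefore let $n\to\infty$, which proves the convergence with $\kappa_{d,m}=\int u^{-1}\,\Gamma(du)\ge1$.

Since $\kappa_{d,m}=\lim_N\mathbb E[1/U_1]$ does not depend on $f$, Lemma 5 for the uniform density on the unit cube gives $\kappa_{d,m}\le C$. The value for $d=1$ is computed in the Appendix. ∎

**Theorem 2.** *Let $f$ be regular with compact support, and let all sites use rpTrees with a common leaf size $m_N$. Assume either that $m_N$ is constant, or that $f$ is bounded and $m_N=o(N)$. Then $\rho_N\to0$ in probability for every placement of $f$.*

*Proof.* Passing to subsequences, we may assume $m_N\to m\in\{1,2,\dots,\infty\}$. Since $f_s\le f/\gamma_s$, Theorem 1 applies at each site. The counting measure of all codewords, multiplied by $m_N/N$, converges to
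$$\sum_s\gamma_s\kappa_{d,m}f_s=\kappa_{d,m}f.$$
Now apply Lemma 1(b). ∎

Theorem 1 fails for median splits. With those, a site holding $m2^j$ points sends $2^j$ codewords, while a site holding $(m+1)2^j$ points sends twice as many.

### 4.3 Codewords from K-means clustering

We replace the constraint on the number of codewords by a price $\lambda>0$:
$$F_\lambda(P)=\min_{\mathbb Y}\{SS(P,\mathbb Y)+\lambda|\mathbb Y|\},\qquad F_\lambda(\emptyset)=0 .$$
This is concave and nondecreasing in $\lambda$, and it has three further properties.

- **(F1)** Adding a point increases $F_\lambda$ by an amount in $[0,\lambda]$.
- **(F2)** $F_\lambda(P\cup P')\le F_\lambda(P)+F_\lambda(P')$, with equality if $\operatorname{dist}(P,P')>2\sqrt\lambda$.
- **(F3)** $F_{t^2\lambda}(tP)=t^2F_\lambda(P)$.

For (F1), the new point can be made a codeword. For the same reason, an optimal codebook has a codeword within $\sqrt\lambda$ of every point, which gives the equality in (F2).

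Let $\Pi$ be a Poisson process of unit intensity. By (F1), (F2) and covering a large cube by smaller ones, the limit
$$\psi(\lambda)=\lim_{\ell\to\infty}\ell^{-d}\,\mathbb EF_\lambda(\Pi\cap[0,\ell]^d)$$
exists. It is concave and nondecreasing, with $0\le\psi(\lambda)\le\lambda$. Let $\theta$ be its right derivative.

**Lemma 6.** *The function $\theta$ is strictly decreasing, with $\theta(0+)=1$ and $\theta(\infty)=0$.*

*Proof.* By (F2), a point with no neighbor within $2\sqrt\lambda$ contributes exactly $\lambda$. Hence $\psi(\lambda)\ge\lambda e^{-\operatorname{vol}(B_{2\sqrt\lambda})}$, and $\theta(0+)=1$. A grid of codewords with mesh $t$ gives $\psi(\lambda)\le dt^2+\lambda t^{-d}$ for every $t$. Hence $\theta(\lambda)\le\psi(\lambda)/\lambda\to0$ as $\lambda\to\infty$.

It remains to prove that $\psi$ is strictly concave. Fix $\lambda_0$ and put $R=2\sqrt{\lambda_0}$. Call $\{x,y\}$ an *isolated pair* if $\|x-y\|\le R$ and no other point is within $R$ of either. For $\lambda\le\lambda_0$, (F2) gives
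$$F_\lambda(P)=\sum_{\text{isolated pairs}}\min\big(2\lambda,\ \lambda+\tfrac12\|x-y\|^2\big)+F_\lambda(\text{remaining points}).$$
The decomposition of $P$ does not depend on $\lambda$, so the last term is concave in $\lambda$. By the Mecke formula, the mean of the sum per unit volume converges to
$$\frac12\int_{B_R}e^{-\operatorname{vol}(B_R\cup(z+B_R))}\min\big(2\lambda,\ \lambda+\tfrac12\|z\|^2\big)\,dz .$$
The derivative of the minimum is $1+\mathbf 1\{\|z\|^2>2\lambda\}$. So this integral, and with it $\psi$, is strictly concave on $(0,\lambda_0)$. ∎

**Lemma 7.** *Let $\mathbb X$ be a sample of size $N$ from any density $f$, and let $E$ be a Borel set. Then, in probability,*
$$\frac1NF_\lambda\big(N^{1/d}(\mathbb X\cap E)\big)\to\Psi_E(\lambda):=\int_{E\cap\{f>0\}}f^{1-2/d}\,\psi(\lambda f^{2/d}).$$

*Proof.* By (F1) and the Efron–Stein inequality, the left side has variance $O(1/N)$. Again by (F1), its mean changes by $O(N^{-1/2})$ if $\mathbb X\cap E$ is replaced by a Poisson process of intensity $Ng$, where $g=f\mathbf 1_E$. It suffices to show that this Poisson mean tends to $\int g^{1-2/d}\psi(\lambda g^{2/d})$ for every nonnegative $g\in L^1$.

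If $g$ is constant on each of finitely many disjoint closed cubes and vanishes elsewhere, this follows from (F2), (F3) and the definition of $\psi$. Such functions are dense. The Poisson mean is $\lambda$-Lipschitz in $g\in L^1$, by (F1) and the natural coupling. The proposed limit is also continuous in $L^1$, since its integrand is a continuous function of $g$ bounded by $\lambda g$. ∎

Say that $f$ has *no flat parts* if $\operatorname{vol}\{f=t\}=0$ for every $t>0$. Every finite mixture of nondegenerate Gaussians has this property.

**Theorem 3.** *Let $f$ have no flat parts and let $m>1$. Let $\mathbb Y_N$ be codebooks of size $\lfloor N/m\rfloor$ whose sum of squares on the sample is within a factor $1+o(1)$ of the optimum. Then*
$$\frac1N\sum_{y\in\mathbb Y_N}\delta_y\ \Rightarrow\ f\cdot\theta(\lambda f^{2/d}),$$
*where $\lambda$ is the unique solution of $\int f\,\theta(\lambda f^{2/d})=1/m$. The limit is not proportional to $f$. Moreover, $SS(\mathbb X,\mathbb Y_N)/N=O_P(N^{-2/d})$.*

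*Proof.* The function $\theta$ has only countably many jumps and $f$ has no flat parts. By dominated convergence, each $\Psi_E$ is therefore continuously differentiable, with
$$\Psi_E'(\lambda)=\int_Ef\,\theta(\lambda f^{2/d}).$$
Write $\Psi=\Psi_{\mathbb R^d}$. By Lemma 6, $\Psi'$ decreases strictly from $1$ to $0$, so $\lambda$ exists and is unique. For the rest of the proof, all distances in $F$ and $SS$ are multiplied by $N^{1/d}$.

We first show that $\mathbb Y_N$ is nearly optimal at price $\lambda$. Let $\mu>\lambda$, and let $\mathbb Y^\mu$ attain $F_\mu(\mathbb X)$. For every $\mu'>0$,
$$F_{\mu'}(\mathbb X)\le F_\mu(\mathbb X)+(\mu'-\mu)|\mathbb Y^\mu|.$$
Apply Lemma 7 and let $\mu'\to\mu$ from each side. This gives $|\mathbb Y^\mu|/N\to\Psi'(\mu)<1/m$. So $\mathbb Y^\mu$ respects the budget with probability tending to one, and
$$SS(\mathbb X,\mathbb Y_N)/N\le\Psi(\mu)-\mu\Psi'(\mu)+o_P(1).$$
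This proves the distortion bound. Letting $\mu\downarrow\lambda$ also gives
$$SS(\mathbb X,\mathbb Y_N)+\lambda|\mathbb Y_N|\le N\Psi(\lambda)+o_P(N).\tag{4}$$

Now let $E$ be a box, and let $n_E$ be the number of codewords in it. In the original units, let $E_\delta$ and $E'_\delta$ be the sets of points farther than $\delta$ from $E^c$ and from $E$, respectively. Fix any $\mu>0$.

We serve $\mathbb X\cap E_\delta$ with the codewords in $E$. A point whose nearest codeword was outside $E$ becomes a codeword itself. For large $N$ this costs less than the point paid before, since $\mu<\delta^2N^{2/d}$. We treat $E'_\delta$ in the same way, at price $\lambda$ and with the remaining codewords. Therefore
$$F_\mu(\mathbb X\cap E_\delta)+F_\lambda(\mathbb X\cap E'_\delta)\le SS(\mathbb X,\mathbb Y_N)+\lambda|\mathbb Y_N|+(\mu-\lambda)n_E .$$
Apply Lemma 7 and (4), and then let $\delta\to0$. We obtain
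$$\Psi_E(\mu)-\Psi_E(\lambda)\le(\mu-\lambda)\,n_E/N+o_P(1).$$
Letting $\mu\to\lambda$ from each side gives $n_E/N\to\Psi_E'(\lambda)$ in probability. The total mass also converges, so weak convergence follows.

Finally, $\theta$ is strictly decreasing and $f$ is not almost everywhere constant on $\{f>0\}$. Hence the limit is not proportional to $f$. ∎

## 5 Examples

### 5.1 A four-component mixture

We use two sites and placements of the kinds considered in [1]. In scenario $D_1$ each site holds whole mixture components, and in $D_3$ each holds a random half of the data.

Let $d\ge2$, and let $\varphi$ be the standard Gaussian density conditioned on the unit ball. Let $f$ be the equal mixture of four copies of $\varphi$ centered at $(\pm1,\pm\beta,0,\dots,0)$. The two left copies are scaled to radius $\sigma$, and the two right copies to radius $2\sigma$.

**Theorem 4.** *For every $d\ge2$ and every compression ratio $m>1$, there are $\beta,\sigma>0$ such that $f$ is regular and $\rho_N$ has the following limits in probability.*

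| Placement | Optimal K-means | rpTrees, any leaf size $o(N)$ |
|---|---|---|
| $D_1$: left components at one site, right at the other | $0$ | $0$ |
| $D_1$: top components at one site, bottom at the other | $1/2$ | $0$ |
| $D_3$: random halves | $1/2$ | $0$ |

*Proof.* Take $\sigma$ small enough that the components have disjoint supports. By Theorem 3, the first placement gives each component a quarter of the K-means codewords.

For the other two placements, put $H(t)=\int\varphi\,\theta(t\varphi^{2/d})$. This function is continuous and strictly decreasing. A change of variables in Theorem 3 shows that the left components together receive the fraction
$$\alpha=\frac{H(t)}{H(t)+H(t/4)}\in(0,\tfrac12),\qquad\text{where } H(t)+H(t/4)=\frac2m .$$
Top and bottom receive equal shares. The number $\alpha$ does not depend on $\beta$ or $\sigma$.

Consider two points with weights $w$ and $1-w$ and affinity $q\in(0,1)$. Their normalized affinity matrix has eigenvalues $1$ and
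$$e(w,q)=\frac{1-q^2}{(1-q)^2+q/(w(1-w))}\in(0,1),$$
as its trace shows. The first eigenvector is positive, and the second has entries of opposite sign. The function $e(w,q)$ is uniquely maximized at $w=1/2$, where it equals $(1-q)/(1+q)$. We can thus choose $\beta<1$ close enough to $1$ that
$$e(\alpha,e^{-2})<e(\tfrac12,e^{-2\beta^2})<e(\tfrac12,e^{-2}).\tag{5}$$

As $\sigma\to0$, the density $f$ and the three normalized codeword limits converge weakly to product measures on the four centers. Their normalized affinity matrices are tensor products of two-point matrices. By (5), all are regular. The second eigenvector separates left from right when the weights are equal. It separates top from bottom when the left weight is $\alpha$.

By Lemma 1(a), for small $\sigma$ regularity persists and the same sign patterns hold throughout the four supports. The two partitions disagree on exactly half of the mass of $f$. Lemma 1(b) now gives the K-means column, and Theorem 2 gives the last column. ∎

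In this example the number $k$ of codewords per site tends to infinity and the distortion tends to zero. The $O(k^{-2/d})$ error bound of [1, Theorem 3] therefore does not extend to unweighted codewords.

### 5.2 K-means with a limited number of iterations

The experiments in [1] show little loss with K-means. One possible reason is that practical K-means does not reach the optimum.

**Proposition 1.** *Let $d\ge2$ and $m>1$, and let $f$ be regular with compact support. Suppose each site starts from $\lfloor N_s/m\rfloor$ randomly chosen data points and runs $T=o(N^{2/d})$ Lloyd iterations, keeping in place any codeword whose group is empty. Then $\rho_N\to0$ in probability for every placement.*

*Proof.* Consider one site with $k$ codewords, and let $SS_t$ be its sum of squares after $t$ iterations.

Around each of $k+1$ points in a bounded set, draw the open ball whose radius is half the distance to its nearest neighbor. These balls are disjoint. Comparing volumes and using Jensen's inequality, the mean squared nearest neighbor distance is $O(k^{-2/d})$. By exchangeability, $\mathbb E\,SS_0=O(N^{1-2/d})$.

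Moving a codeword by $v$ to the centroid of its $n\ge1$ points lowers the sum of squares by $n\|v\|^2$. Hence
$$\sum_j\|y_j^{t+1}-y_j^t\|^2\le SS_t-SS_{t+1}.$$
By the Cauchy–Schwarz inequality,
$$\frac1k\sum_j\|y_j^T-y_j^0\|^2\le\frac{T\,SS_0}{k}=o_P(1).$$
The final codewords thus have the same limiting distribution $f_s$ as the initial ones. Since also $SS_T/N\le SS_0/N=o_P(1)$, Lemma 1(b) applies with $\nu=f/m$. ∎

## 6 Conclusion

Whether unweighted distributed spectral clustering depends on data placement is decided by the local transformation. An rpTree with uniform cuts forgets the large-scale shape of its data, so it spends codewords at a universal rate per observation. Optimal K-means favors sparse regions by an amount that depends on what else the site holds, and this can change the clustering completely. When K-means is solved accurately, the server should use the group sizes as weights. With rpTrees they are asymptotically unnecessary.

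Our clustering results are asymptotic, and they concern one bipartition with a fixed bandwidth. We leave open the rate of convergence, the value of $\kappa_{d,m}$ for $d,m\ge2$, and whether Proposition 1 holds when Lloyd's algorithm is run until it stops.

## Appendix

### A.1 Proof of Lemma 5

Write $m=m_N$ and $\ell=(m/N)^{1/d}$. Constants may now depend on $f$. Run the chain of Section 4.2 with origin $X_1$, and put
$$V_t=\frac m{|W_t|}\mathbf 1\{|W_t|>m\}\le1.$$

*The mean.* The quantity $\mathbb E[1/U_1]$ is $m/N$ times the expected number of leaves, and there is one more leaf than there are internal nodes. Share each internal node equally among its points. Since the jump rate is $\Delta_t/2$,
$$\mathbb E[1/U_1]=\frac mN+\frac12\int_0^\infty\mathbb E[\Delta_tV_t]\,dt .\tag{6}$$
Times $t<\ell$ contribute $O(\ell)=o(1)$. For $t\ge\ell$, put $r=\sqrt{\ell/t}\le1$.

Suppose $t\ge1/\ell$. If $W_t$ is internal, then either $\Delta_t\ge r$ or at least $m$ other points lie within $r$ of $X_1$. Lemma 2(a), Markov's inequality and the boundedness of $f$ give
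$$\mathbb EV_t\le Ce^{-c_0\sqrt{\ell t}}+C(\ell t)^{-d/2}.$$

Suppose $\ell\le t\le1/\ell$. Covering the support by $Cr^{-d}$ disjoint cubes of diameter $r$ shows that $\sum_i|\mathbb X\cap(X_i+B_r)|^{-1}\le Cr^{-d}$. With Lemma 2(b), this gives
$$\mathbb EV_t\le C\sqrt{rt}+C(\ell/r)^d\le C(\ell t)^{1/4}.$$

By the Cauchy–Schwarz inequality and Lemma 2(a), for all $t\ge\ell$,
$$\mathbb E[\Delta_tV_t]\le\frac Ct\,\min\Big(\ell t,\frac1{\ell t}\Big)^{1/8}.\tag{7}$$
The integral of the right side over $(0,\infty)$ is finite and independent of $\ell$. This proves the first claim.

*Uniform integrability.* Now let $m\to\infty$. For an internal node $W$, let $q_\delta(W)$ be the probability that its split produces a child with at most $\delta m$ points. Set $q_\delta=0$ on leaves. Counting the parents of small leaves as in (6) gives
$$\mathbb E\big[U_1^{-1}\mathbf 1\{U_1\le\delta\}\big]\le\int_0^\infty\mathbb E[\Delta_tV_t\,q_\delta(W_t)]\,dt .$$
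The integrand is dominated as in (7), and it is also at most $(C/t)(\mathbb Eq_\delta(W_t))^{1/2}$. Substituting $t=\tau/\ell$, it suffices to prove, for each fixed $\tau>0$, that
$$\lim_{\delta\to0}\limsup_N\mathbb E\,q_\delta(W_{\tau/\ell})=0.\tag{8}$$

Fix $\eta\in(0,1/4)$. By Lemma 2 there are $0<a<A$ such that, with probability at least $1-\eta$, we have $\Delta_t\le A\ell$ and no cut has met $X_1+B_{a\ell}$. Put $\epsilon=\eta a/A$.

Apply (2), which concerns only the sample, to a finite net of balls, and recall that $f(X_1)>0$ almost surely. For small $\delta$ and large $N$, with probability at least $1-\eta$, every ball of radius $\epsilon a\ell$ inside $X_1+B_{A\ell}$ then contains more than $\delta m$ points.

Suppose both events hold and $W_t$ is internal. Then $W_t$ is the part of the sample in a convex set containing $X_1+B_{a\ell}$, and its width is at least $a\ell$ in every direction. For each $y\in W_t$, the convex set also contains the ball of radius $\epsilon a\ell$ centered at $y+\epsilon(X_1-y)$. That ball lies within $2\epsilon A\ell$ of $y$.

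A cut farther than $2\epsilon A\ell$ from both ends of the projected range therefore leaves more than $\delta m$ points on each side. Thus $q_\delta(W_t)\le4\epsilon A/a=4\eta$ on these events, and the expectation in (8) is at most $6\eta$. ∎

### A.2 The constant in dimension one

Take $f$ uniform on $[0,1]$. A split selects one of the gaps between consecutive points of the node, with probability proportional to its length. Equivalently, give each of the $N-1$ gaps an independent exponential clock whose rate is its length, and split each internal node at its earliest clock. The gap lengths are exchangeable, so the clocks ring in uniformly random order.

The expected number $b_n$ of leaves arising from $n$ gaps therefore satisfies
$$b_n=1\quad(n<m),\qquad b_n=\frac2n\sum_{i=0}^{n-1}b_i\quad(n\ge m).$$
This gives $b_m=2$, and $b_n/(n+1)=b_{n-1}/n$ for $n>m$. Hence $b_{N-1}=2N/(m+1)$ for $N>m$, and $\mathbb E[1/U_1]=2m/(m+1)$. ∎

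## References

1. D. Yan, Y. Wang, J. Wang, G. Wu and H. Wang. Fast communication-efficient spectral clustering over distributed data. arXiv:1905.01596, 2019.
2. D. Yan, L. Huang and M. I. Jordan. Fast approximate spectral clustering. *Proc. KDD*, 2009.
3. J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Trans. Pattern Anal. Mach. Intell.* 22, 2000.
4. U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. *Ann. Statist.* 36, 2008.
5. L. Rosasco, M. Belkin and E. De Vito. On learning with integral operators. *J. Mach. Learn. Res.* 11, 2010.
6. H.-L. de Kergorlay and D. J. Higham. Consistency of anchor-based spectral clustering. arXiv:2006.13984, 2020.
7. S. Dasgupta and Y. Freund. Random projection trees for vector quantization. arXiv:0805.1390, 2008.
8. A. Dhesi and P. Kar. Random projection trees revisited. arXiv:1010.3812, 2010.
9. L. Devroye. Limit laws for local counters in random binary search trees. *Random Structures Algorithms* 2, 1991.
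10. C. Holmgren. Novel characteristics of split trees by use of renewal theory. *Electron. J. Probab.* 17, 2012.
11. W. Nagel and V. Weiss. Crack STIT tessellations: characterization of stationary random tessellations stable with respect to iteration. *Adv. Appl. Probab.* 37, 2005.
12. R. Cowan. New classes of random tessellations arising from iterative division of cells. *Adv. Appl. Probab.* 42, 2010.
13. T. Schreiber and C. Thäle. Shape-driven nested Markov tessellations. arXiv:1101.5973, 2011.
14. E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 1978.
15. M. D. Penrose and J. E. Yukich. Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* 13, 2003.
16. S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
17. A. Krishna, S. Mak and R. Joseph. Distributional clustering: a distribution-preserving clustering method. arXiv:1911.05940, 2019.
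18. D. Hochbaum and J. M. Steele. Steinhaus's geometric location problem for random samples in the plane. *Adv. Appl. Probab.* 14, 1982.
19. R. M. Gray, T. Linder and J. Li. A Lagrangian formulation of Zador's entropy-constrained quantization theorem. *IEEE Trans. Inform. Theory* 48, 2002.
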